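# Stragglers and the connectivity needed for complete synchrony of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ excitatory oscillators with an increasing phase response curve, whose spikes reach each oscillator independently with probability $m/N$. For fixed $m$ and initial states without a majority cluster, we prove that complete synchrony takes a time exponential in $N$. For strong coupling and growing $m$, we find a sharp threshold at $m=\log N$: the worst-case mean synchronization time is $\exp[(1+o(1))Ne^{-m}]$ below it and bounded above it. For weak coupling and small leak, even a power of $N$ may not suffice. For every $\gamma>0$ there are integrate-and-fire oscillators with pulses of order $1/m$ such that, for all large $m\le N^{1-\gamma}$, an open set of initial states leads with high probability to partial synchrony with recurring avalanches, which lasts for a stretched-exponential time.

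---

Oscillators that interact through short pulses are a standard model for pacemaker cells, fireflies and neurons [1,2]. With all-to-all excitation and an increasing phase response curve (PRC), synchrony is the rule, both for finite populations [2] and in the mean-driven continuum limit [3,4]. Natural networks are sparse and their synapses unreliable, which raises the question of how many connections synchrony needs. Numerical and perturbative studies indicate that a finite number per oscillator supports collective oscillations [5,6]. For Kuramoto oscillators on Erdős–Rényi networks, complete synchrony sets in at mean degree $\log N$ [7]. Rothkegel and Lehnertz [8] described pulse-coupled oscillators with $m$ random targets per spike by an equation for the phase density. In simulations they found fast, complete synchronization for strong coupling and, for small leak, complicated states with recurring avalanches. Their equation breaks down at the first avalanche, as do related ones [9,10], so it cannot decide on either observation. Avalanches have been analysed for noise-driven neurons [11–13] and as single cascades in random graphs [14,15]. We know of no earlier bounds on the synchronization time of the model of [8].

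In this Letter, we follow the finite population through its avalanches and track the oscillators that each avalanche leaves out. We show that they prevent complete synchrony at every fixed $m$, and we determine the synchronization time for strong coupling. Our main finding concerns weak coupling and small leak, where the left-out oscillators can reproduce. Complete synchrony from all initial states then needs a number of connections that grows at least as a power of $N$.

Let $N$ oscillators have phases in $[0,1)$ that grow at unit speed. The PRC $\Delta$ is positive, continuous and strictly increasing, with $\Delta(0)<1$, and we write $R(\phi)=\phi+\Delta(\phi)$. An oscillator whose phase reaches 1 fires, and its spike hits each oscillator independently with probability $p=m/N$. A hit moves $\phi$ to $R(\phi)$. If $R(\phi)\ge1$, the target fires at the same instant. Oscillators that have fired wait at the threshold until this chain reaction ends, and are then reset to 0 together. This is the model of [8] with the absorption rule of [2]. It has no delay and no refractory period.

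The oscillators that fire at one instant form an *avalanche*. Its *seeds* are those that reached 1 on their own, and its *stragglers* are the oscillators outside it. It is *giant* if it has more than $N/2$ members. Let $T$ be the time of the first avalanche without stragglers; from then on synchrony is complete. We define $\theta$ and $K$ by

$$R(\theta)=1,\qquad K=\min\{k: R^k(0)\ge1\}. \tag{1}$$

Thus one hit fires an oscillator with phase at least $\theta$, and $K$ hits fire any oscillator.

We begin with the sparse limit of [8], in which $m$ is fixed.

**Theorem 1.** *Fix $\Delta$ and $m>0$, and let no phase be shared initially by more than $N/2$ oscillators. There are $c,\delta>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every avalanche up to time $e^{cN}$ leaves at least $\delta N$ stragglers. If $m>K$ and $s<1-K/m$, then $c$ and a constant $D$ can be chosen so that, with the same probability, every interval of length $D$ up to this time contains an avalanche of more than $sN$ oscillators.*

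For $m>K$ the density equation has no stationary solution, and complete synchrony was reported in [8]. In the limit $N\to\infty$, this whole regime is instead one of partial synchrony with recurring avalanches. The next result shows how fast $m$ must grow to change this.

**Theorem 2.** *Let $m\to\infty$ as $N\to\infty$, and put $\nu=Ne^{-m}$. The PRC may depend on $N$, provided that $K\le\kappa m$ for a fixed $\kappa<1/2$ and $\theta$ stays away from 0.*

*(a) Uniformly in the initial state, $\mathbb E\,T\le Ce^{(1+o(1))\nu}$.*

*(b) Suppose that $\nu\to\infty$, that between 1 and $N/m^4$ oscillators start at non-zero phases, and that all others start at 0. Then $\nu^{-1}\log T\to1$ in probability. For fixed $\Delta$ and $\nu\to\infty$, the same holds for independent uniform initial phases.*

The worst-case mean synchronization time is therefore bounded exactly when $m\ge\log N-O(1)$. Below this threshold, displacing a single oscillator destroys complete synchrony for a time $e^{(1+o(1))\nu}$. Although few, the stragglers also change the collective period from 1 to $\theta$.

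**Proposition.** *Fix $\Delta$ and a sufficiently large $m$. Let $\lfloor N/m^4\rfloor$ oscillators start at independent uniform phases and the others at 0. As $N\to\infty$, the time of the $k$-th giant avalanche tends to $k\theta$ in probability.*

We turn to the mean-driven scaling $\Delta=Z/m$, with $Z$ fixed, positive, continuous and strictly increasing. Put

$$\Psi(\phi)=\int_0^\phi\frac{d\phi'}{Z(\phi')},\qquad \ell=\Psi(1),\qquad L=\lfloor \ell\rfloor . \tag{2}$$

Since $K/m\to\ell$, about $\ell$ volleys of the whole population carry an oscillator from reset to threshold. Theorem 2 applies if $\ell<1/2$. For $\ell>2$ the behaviour can be very different.

**Theorem 3.** *Let $\ell>2$ be a non-integer, and let $r$ be an integer with*

$$2\le r\le L,\qquad rZ(0)>(r-1)Z(1). \tag{3}$$

*Put*

$$M=N\left(\frac{(r-1)!}{m^r}\right)^{1/(r-1)}. \tag{4}$$

*There are $c,C>0$ such that, whenever $m\ge C$ and $M\ge C\log N$, the following holds on a non-empty open set of initial states, with probability at least $1-e^{-cm}-e^{-cM}$. The first $e^{cM}$ giant avalanches follow each other at intervals between $1-C/m$ and $1$, and each leaves between $M/3$ and $LM$ stragglers. In particular, $T\ge e^{cM}/2$.*

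The mechanism is as follows. Spikes of stragglers hit the main cluster. Members that collect $r$ hits fire shortly before the rest, and their spikes produce more such *precursors*. The next giant avalanche pushes the precursors ahead, and they remain stragglers for $L$ cycles. Within one cycle this resembles bootstrap percolation with threshold $r$, and $M$ is the critical scale found for it by Janson, Łuczak, Turova and Vallier [15]. What is new is the feedback between cycles, which keeps the number of stragglers on this scale.

For the integrate-and-fire PRC of [8], $\Delta=a\phi+b$ with $a=\alpha/m$ and $b=\beta/m$, we have $\ell=\alpha^{-1}\log(1+\alpha/\beta)$. The second condition in (3) reads $(r-1)a<b$, so it asks for a small leak. If it holds for $r=L$, synchronization can take superpolynomial time whenever

$$C\le m\ll (N/\log N)^{1-1/L}.$$

For large fixed $m$, there are then $L-1$ coexisting long-lived states, with straggler fractions of order $m^{-2},m^{-3/2},\dots,m^{-L/(L-1)}$. Given $\gamma>0$, we can choose $\beta$ and then $\alpha$ so small that (3) holds for some $r>1/\gamma$. For all $m\le N^{1-\gamma}$ we then have $M\ge N^{(\gamma r-1)/(r-1)}$.

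The simulations in [8] used $N=10^6$ and $m=50$. There $\nu\approx2\cdot10^{-16}$, so complete synchrony at strong coupling is consistent with Theorem 2. On the other hand, $M=400$ for $r=2$. The recurring avalanches seen at small $a$ may thus be related to Theorem 3, but we do not prove this.

We have shown that the connectivity needed for complete synchrony depends on the coupling strength. It is $\log N$ for strong coupling, and at least a power of $N$ for weak coupling with small leak. In the latter case we have only a lower bound, and we do not know whether the long-lived states are reached from uniform initial phases. The threshold for $1/2\le\ell\le2$ also remains open, as does the case of quenched connections.

---

The remainder of this Letter contains the proofs. As in [14,15], we deliver spikes one at a time, in the order of firing. Their target sets are then independent and identically distributed. A *window* is a run of consecutive spikes, so an avalanche of size $n$ is a window of length $n$. The numbers of hits that a given window of length $n$ gives to different oscillators are independent $\mathrm{Bin}(n,p)$ variables. A set of oscillators is *known* if it is determined before the window begins. We ignore rounding.

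Extend $\Delta$ to a continuous, strictly increasing function on $[0,\infty)$. For a list $\tau$ of spikes, let $Y(\tau,t)$ be the phase at time $t$ of an oscillator that starts at 0, is hit by $\tau$, and is never reset. Postponing a hit strictly increases $Y$. Hence, for $j$ hits between times $t'$ and $t$,

$$R^j(t')+t-t'\le Y(\tau,t)\le R^j(t). \tag{5}$$

In particular, an oscillator cannot be a seed within time $t_*$ of its last reset, where $R^{K-1}(t_*)=1$. There are thus at most $N^2(1+t/t_*)$ spikes up to time $t$.

Let $\zeta$ be the extinction probability of a branching process with $\mathrm{Bin}(N/4,p)$ offspring. For large $m$ we have $\zeta\le e^{-m/5}$. Suppose an avalanche starts with at least $3N/4$ phases at or above $\theta$. Until it is giant, each spike fires at least $\mathrm{Bin}(N/4,p)$ new oscillators. It therefore becomes giant with probability at least $1-\zeta$. We call this the *branching bound*.

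**Lemma 1.** *Let $m(1-s)\ge(1+\gamma)K$ with $\gamma>0$. There are $c,D>0$, depending only on $\gamma$, such that from any state an avalanche of more than $sN$ oscillators occurs within time $D$, with probability at least $1-e^{-cN}$.*

*Proof.* Take an integer $D>4/\gamma$. There are at least $DN$ spikes within time $D$. Call a hit effective if its target has not yet fired in the current avalanche. While no avalanche exceeds $sN$, each spike makes at least $\mathrm{Bin}((1-s)N,p)$ effective hits. The first $DN$ spikes then make at least $(1+\gamma/2)KDN$, except with probability $e^{-cN}$. But at most $(D+1)N$ firings have occurred by then, and an oscillator takes at most $K$ effective hits per firing. This allows at most $K(D+2)N$, a contradiction. ∎

*Proof of Theorem 1.* The second claim follows from Lemma 1, applied at all integer times.

For the first, take a known set $Q$ and a window of length $xN\le N$. By Chernoff bounds, the numbers of elements of $Q$ that are hit never and exactly once are $\#Q\,e^{-mx}$ and $\#Q\,mxe^{-mx}$, up to an arbitrarily small multiple of $N$. The failure probability is exponentially small in $N$. We use a bounded number of known sets per spike. For small $c$, we may therefore assume all these estimates up to time $e^{cN}$.

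Fix a small $\varepsilon>0$. Consider an avalanche at time $t$ with fewer than $\varepsilon^2N$ non-seeds, and let $I=(t-1,t)\cap(0,\infty)$. We use one observation repeatedly: an oscillator that fires in $I$ and is not hit afterwards is not a seed at $t$.

We claim that $I$ contains fewer than $\varepsilon N$ spikes. Otherwise, let $A$ be the last avalanche in $I$ such that the window from the start of $A$ to the end of $I$ has length $xN\ge\varepsilon N$. The avalanches after $A$ hit at most $2m\varepsilon N$ oscillators. By the observation, $\#A\le(\varepsilon^2+2m\varepsilon)N$, so $x=O(\varepsilon)$.

The window thus hits only $O(\varepsilon)N$ oscillators. The seeds that it misses all had the same phase just before $A$. This phase is the majority phase, so the set $Q$ of oscillators that have it is known. At least $m\varepsilon N/4$ elements of $Q$ are hit exactly once. They are advanced, fire before $t$, and are not seeds. For $\varepsilon<m/4$ this is a contradiction, which proves the claim.

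It follows that all but $O(\varepsilon)N$ oscillators are seeds that were not hit in $I$. For $t\le1$ they would share their initial phase, which is excluded. Hence $t>1$, and they fired together at time $t-1$.

Now put $\delta=e^{-m}\varepsilon^2/2$, and suppose that all avalanches before time $t$ left at least $\delta N$ stragglers. Let the avalanche at $t$ have $wN$ non-seeds. Those missed by the next $N$ spikes are stragglers, and they number about $e^{-m}wN$. This suffices if $w\ge\varepsilon^2$.

If $w<\varepsilon^2$, there was an avalanche at $t-1$, with $uN\ge\delta N$ stragglers. They all fire in $I$, which contains $xN$ spikes, so $u\le x<\varepsilon$. Consider those of them that are not hit in $I$, together with the other oscillators that are hit exactly once. All of these fire in $I$, and none is a seed at $t$. If their number is $vN$, then $v\le\min(x,w)$ and

$$v\ge(1-C\varepsilon)(u+mx)\ge(1-C\varepsilon)(u+mv).$$

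Iteration gives $w\ge u\sum_{j\ge0}(1-C\varepsilon)^{j+1}m^j$. Since $\sum_jm^j>e^m$, we obtain $e^{-m}w\ge(1+c')u$ with $c'>0$, for small $\varepsilon$. The avalanche at $t$ thus leaves at least $\delta N$ stragglers, which completes the induction. ∎

*Proof of Theorem 2.* By Lemma 1, a giant avalanche occurs within bounded time with probability $1-o(1)$. A window of length $N/2$ gives an oscillator fewer than $K$ hits with probability at most $e^{-cm}$. If $m>(\log N)^2$, the first giant avalanche therefore leaves no straggler, with probability $1-o(1)$, and (a) follows.

Assume now that $m\le(\log N)^2$, and put $\varepsilon=m^{-4}$. The following statements hold for all windows starting among any given $O(N)$ spikes, except with probability $e^{-c\varepsilon N}$.

- (S1) A window of length $N/2$ hits all but $\varepsilon N$ oscillators at least $K$ times.
- (S2) In a window of length $2\varepsilon N$, the numbers of hits $h_i$ satisfy $\sum_i(h_i-1)_+<\varepsilon N$.
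- (S3) A window of length $n\in[\varepsilon N,2N/3]$ hits more than $n+3\varepsilon N$ oscillators.
- (S4) A window of length $3\varepsilon N$ hits at most $4m\varepsilon N$ oscillators.

These are Chernoff bounds. For (S2), use $\mathbb E\,e^{(h_i-1)_+}\le1+C\varepsilon^2m^2$. We call a cycle *typical* if they hold in it. By (S1), a giant avalanche typically leaves at most $\varepsilon N$ stragglers.

Let a cycle start at time 0 with $1\le X\le\varepsilon N$ stragglers and all other phases at 0. By (5), an oscillator that has been reset needs two hits to fire before time $\theta$. At each stage before $\theta$, the number of firings is therefore at most $X+\sum_i(h_i-1)_+$. By (S2), the number $n_\theta$ of spikes before $\theta$ is less than $2\varepsilon N$.

From time $\theta$ on, every oscillator that has not fired in this cycle fires when hit. If the avalanches from time $\theta$ up to some later time comprise $n$ spikes, they hit at most $n+2\varepsilon N$ oscillators. So (S3) forbids $n\in[\varepsilon N,2N/3]$. As everyone fires by time 1, a giant avalanche occurs at a time $P\in[\theta,1]$, after fewer than $3\varepsilon N$ spikes. It ends the cycle. Let $X'$ be its number of stragglers.

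Call an avalanche a *trial* if it starts at or after time $\theta$ and after fewer than $3\varepsilon N$ spikes of the cycle. By the branching bound, each trial is giant with conditional probability at least $1-\zeta$.

We first bound $T$ from below. If $P=1$, then the $X$ stragglers and all other oscillators hit before time 1 fire before time 1. The quantity

$$X+\#\{\text{non-stragglers hit by the first }n\text{ spikes}\}-n$$

must then reach 0 for some $n<3\varepsilon N$. By (S4), in this range it dominates a random walk from $X$ with steps $\mathrm{Bin}(N/4,p)-1$. So a typical cycle with $P=1$ has probability at most $\zeta^X$.

If $P<1$, every seed is a straggler or has been hit, so there are at most $5m\varepsilon N=o(N)$ seeds. For any trial with so few seeds, let $U$ be the number of non-seeds missed by the next $N$ spikes. The trial leaves at least $U$ stragglers, and $U$ is binomial with mean $(1-o(1))\nu$. Hence $\mathbb E\,\zeta^U\le e^{-(1-o(1))\nu}$. The expected number of trials is at most 2, so

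$$\mathbb E\big[\zeta^{X'};\text{ typical}\big]\le\zeta^X+2e^{-(1-o(1))\nu}. \tag{6}$$

Iterating (6), the probability of reaching $X=0$ within $k$ cycles is at most

$$\zeta+k\big(2e^{-(1-o(1))\nu}+e^{-c\varepsilon N}\big).$$

Since $\varepsilon N\gg\nu$ and typical cycles last at least $\theta$, we get $\log T\ge(1-o(1))\nu$ in probability when $\nu\to\infty$.

For fixed $\Delta$ and uniform initial phases, the first avalanche has a single seed, and about $(1-\theta)N$ phases lie above $\theta$. The same branching comparison takes it to size $(1-\theta)N/2$ with probability $1-o(1)$. A window of this length also satisfies (S1), and $U\ge1$ with probability $1-o(1)$. So the first avalanche starts a cycle of the above kind.

We now bound $T$ from above. For a window of length $2X$, we have $\mathbb E\sum_i(h_i-1)_+\le2m^2X^2/N\le2X/m^2$. Thus $n_\theta<2X$ with probability $1-o(1)$. Condition on this and on the state at the start of the first trial.

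All but $n_\theta$ oscillators now need at most one hit, and the rest at most $K$. Let $U'$ count those that do not get the hits they need from the next $(1-\varepsilon)N$ spikes. It is a sum of independent indicators, each with probability $o(1)$, and

$$\mu:=\mathbb E\,U'\le(1+o(1))\nu+2Xe^{-cm}.$$

Let $E$ be the event that the trial reaches size $(1-\varepsilon)N$. It has probability $1-o(1)$, and $X'\le U'$ on $E$. By Markov's inequality, $X'\le5\nu+e^{-cm/2}X$ with probability at least $1/2$.

After $J=\lceil2\log N/(cm)\rceil$ cycles we thus have $X\le6\nu+1$ with probability at least $2^{-J}$. In the next cycle, $\mu\le(1+o(1))\nu+o(1)$. Both $E$ and $\{U'=0\}$ are increasing events in the independent hits, so they are positively correlated by Harris's inequality [16]. Hence $X'=0$ with probability at least $\frac12e^{-(1+o(1))\mu}$.

Finally, $J=O(1)$ if $m\ge\frac12\log N$, and $J=o(\nu)$ otherwise. From any state, synchrony is thus reached within time $O(J)$ with probability at least $ce^{-(1+o(1))\nu}$. The Markov property gives (a), and (a) gives the upper bound in (b). ∎

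*Proof of the Proposition.* The description of a cycle just given holds for large fixed $m$. The first $k$ cycles contain at most $2kN$ spikes, and these miss a positive fraction of the displaced oscillators. The missed ones fire with period 1, at times that are independent and uniform modulo 1. With probability tending to 1, a cycle with $P>\theta+\eta$ would thus contain of order $N$ failed trials, for any fixed $\eta>0$. This has vanishing probability. ∎

*Proof of Theorem 3.* Definition (4) gives

$$Mp\to0,\qquad N\frac{(Mp)^{r-1}}{(r-1)!}=\frac1p,\qquad N\frac{(Mp)^r}{r!}=\frac Mr. \tag{7}$$

Below, $o(1)$ denotes an error that is smaller than any prescribed $\eta$, once $m$ and $M/\log N$ are large and an event of probability $e^{-c(\eta)M}$ per cycle is discarded. Union bounds over polynomially many windows are thus harmless.

We take a large constant $B_0\ge2L+2$ and put $B=B_0+L+1$. A symmetric set $F\subset\{1,\dots,n\}^j$ is *increasing* if it is closed under raising indices. We write $|F|=\#F/M^j$. We need four estimates.

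- (W1) Let $n\le BM$ and let $F$ be increasing. Count the oscillators that are hit exactly $j$ times by the first $n$ spikes of a window, with the hitting spikes forming a tuple in $F$. The count is $(|F|+o(1))/p$ for $j=r-1$, and $(|F|+o(1))M/r$ for $j=r$. This holds simultaneously for all $n$ and $F$.
- (W2) In a window of length $BM$, only $o(M)$ hits fall on oscillators that are hit more than $r$ times, or on a known set of size $O(M)$. A window of length $h\le BM$ hits $hp\,\#Q+o(M)$ elements of a known set $Q$ of size $O(1/p)$.
- (W3) A window of length $n\in[B_0M,N/4]$ hits at least $2n$ oscillators $r$ or more times.
- (W4) All but $o(M)$ oscillators get $o(m)$ hits from a window of length $BM$, at least $m/8$ from one of length $N/4$, and $(1+o(1))m$ from one of length $N-O(M)$.

For the first part of (W2), note that $\mathbb E\exp(h_i\mathbf 1_{h_i>r})\le1+C(Mp)^{r+1}$ and $N(Mp)^{r+1}=o(M)$. The rest of (W2) is a Chernoff bound.

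For (W1), cut a window of length $BM$ into blocks of length $\eta M$. For each choice of $j$ blocks, the number of oscillators with exactly $j$ hits, placed in these blocks, is binomial with mean at least of order $M$. It is therefore concentrated. The boundary of an increasing set meets only a fraction $O(\eta)$ of the block cubes, and (7) gives the constants. Oscillators with further hits after spike $n$ affect only the error term. The uniformity in $F$ is essential, since our sets $F$ will depend on the dynamics.

For (W3), we have $N\,\mathbb P(\mathrm{Bin}(n,p)\ge r)\ge3n$ on the stated range. This follows from (7) and the choice of $B_0$ when $np$ is bounded, and the probability exceeds $3/4$ when $np$ is large. For (W4), the expected number of exceptions is at most $Ne^{-cm}=o(M)$.

Put $\psi_l=\Psi^{-1}(l)$ for $0\le l\le L$. For $0\le u\le1-1/r$, let $g(u)\in[0,1]$ solve $g-g^r/r=u$, and let $g(u)=1$ for larger $u$. This continuous, non-decreasing function also occurs in [15, Theorem 3.1].

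**Lemma 2.** *At time 0, let there be $uM\le LM$ stragglers, and let the other oscillators, called members, have phase 0. Suppose that all but $o(M)$ stragglers have phase at least $\psi_1/2$, and that at most $o(M)$ share any phase. Then the next giant avalanche $A$ occurs at a time $t_A\le1$ with $R^r(t_A)\ge1$, after at most $BM$ spikes. It contains all but $o(M)$ of the members that have not fired before it. If $xM$ members fire before it, then*

$$x\le\frac1r+o(1),\qquad u+x\ge g(u)-o(1). \tag{8}$$

*Proof.* Let $n_*$ be the number of spikes in the avalanches that end within the first $BM$ spikes. Let $A$ be the next avalanche and $t_A\le1$ its time. We shall show that $A$ is giant.

By (5), a member with at most $r$ hits can fire only at a time $t$ with $R^r(t)\ge1$, and only once. Such a time satisfies $t\ge1-rZ(1)/m$. Any oscillator needs a hit for each repeated firing up to time 1. So by (W2), the first $BM$ spikes cause only $o(M)$ *exceptional* firings, by which we mean firings of members with more than $r$ hits and repeated firings of stragglers.

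*Upper bound.* Fix $\eta>0$, put $h=\eta M$, and assume $n_*>h$, as otherwise there is nothing to prove. Let $n=n_*-h$. Consider the moment just before spike $n+1$ is delivered, and let $t$ be its time.

No member with fewer than $r$ hits has fired by this moment. Otherwise $R^{r-1}(t)\ge1$ by (5), and every member hit $r-1$ times by the next $h$ spikes would fire among the first $n_*$ spikes. By (W1) there are of order $1/p\gg BM$ such members.

Among the first $n$ spikes, let $F$ be the set of $r$-tuples with $Y(\tau,t)\ge1$, and $G$ the set of $(r-1)$-tuples with $Y(\tau,t)\ge\theta$. Both sets are increasing. By (W1), there are $(|G|+o(1))/p$ members whose hits form a tuple in $G$. They have not fired, and one more hit fires them. The next $h$ spikes hit $|G|h+o(M)$ of them. Their spikes must lie among these same $h$ spikes, since an avalanche ends at $n_*$. Hence $|G|\le1+o(1)$.

Postponing any one hit of a tuple in $F$ to time $t$ shows that the other $r-1$ hits form a tuple in $G$. All $r$ coordinate projections $\pi_iF$ thus lie in $G$. The Loomis–Whitney inequality [17] states that $(\#F)^{r-1}\le\prod_i\#\pi_iF$. It gives

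$$|F|\le|G|^{r/(r-1)}\le1+o(1).$$

At least $n$ firings have occurred, so (W1) yields $n\le uM+|F|M/r+o(M)$. As $\eta$ is arbitrary,

$$n_*\le\big(u+1/r+o(1)\big)M. \tag{9}$$

*The avalanche $A$ is giant.* By (9), at least $B_0M$ of the first $BM$ spikes belong to $A$. One of them comes from a member with at most $r$ hits, so $R^r(t_A)\ge1$. Every member that has not yet fired therefore joins $A$ if $A$ hits it $r$ times.

If $A$ had size $n\le N/4$, then (W3) would give $n\ge2n-uM-n_*$. This is impossible, because $uM+n_*<B_0M\le n$. So $A$ exceeds $N/4$, and by (W4) it contains all but $o(M)$ of these members.

Call a spike *early* if it occurs by time $1-\psi_1/2$. All but $o(M)$ stragglers fire early, so $n_*=(u+x+o(1))M$. With (9), this proves the first inequality in (8). Moreover, all but $o(M)$ early spikes come from stragglers that have not been hit. By assumption, at most $o(M)$ early spikes therefore share a time.

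*Lower bound.* Put $t_0=1-rZ(0)/m$. Suppose first that $t_A>t_0$, and let $\sigma M\le n_*$ be the number of spikes up to time $t_0$. Every member with $r$ hits has fired by then. So (W1) gives $\sigma\ge u+\sigma^r/r-o(1)$, and hence $\sigma\ge g(u)-o(1)$.

Suppose now that $t_A\le t_0$. By (3), a member needs at least $r$ hits to fire. We claim that $A$ has only $o(M)$ seeds. Up to $o(M)$ exceptions, a seed is a member whose hits form a tuple in

$$H=\{\tau\in\{1,\dots,n_*\}^r:\ Y(\tau,t_A)=1\}.$$

This set is the difference of two increasing sets, so by (W1) it suffices to show that $|H|=o(1)$.

Given $r-1$ entries of a tuple in $H$, strict monotonicity determines the time of the remaining entry. The tuples in $H$ that contain an early spike thus number $o(M^r)$. Of the spikes that are not early, all but $o(M)$ come from members with at most $r$ hits, and so occur at times $t<t_A$ with $R^r(t)\ge1$. By (5), a tuple of such spikes has $Y(\tau,t_A)>1$. This proves the claim.

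Let $\sigma=n_*/M$, and suppose that $\sigma<1-2\eta$. Deliver the first $h=\eta M$ spikes of $A$. Up to $o(M)$ exceptions, the oscillators that have fired in $A$ are members that got their $r$-th hit from these spikes. By (W1), their number is at most

$$\big[(\sigma+\eta)^r-\sigma^r\big]M/r+o(M)\le(1-\eta)h+o(M)<h.$$

Then $A$ would have ended, a contradiction. So $\sigma\ge1-o(1)\ge g(u)-o(1)$, which completes the proof of (8). ∎

We now link successive cycles. The open set of initial states is the following. For each $l=0,\dots,L-1$, a group of $\lfloor M/r\rfloor$ oscillators has phases in $(\psi_l,\psi_l+1/m)$. All other phases lie in $(\theta,1)$.

The first avalanche occurs within time $O(1/m)$. By the branching bound it is giant with probability at least $1-e^{-m/5}$, and by (W4) it then contains all but $o(M)$ of the oscillators outside the groups. We number it 0. Cycle $k$ ends with giant avalanche $k$, and $x_kM$ is the number of its precursors, that is, of members that fire before this avalanche. We treat group $l$ as the precursors of cycle $-l$.

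Call an oscillator *regular* in a cycle if it gets $o(m)$ hits before the giant avalanche and $(1+o(1))m$ hits during it. As long as Lemma 2 applies, (W4) shows that all but $o(M)$ oscillators are regular in any $2L+2$ successive cycles.

Between two giant avalanches, the phase of a regular oscillator changes by $o(1)$ modulo 1. Each hit raises $\Psi$ by $(1+o(1))/m$. During a giant avalanche, a regular oscillator therefore gains $1+o(1)$ in $\Psi$, or fires if this takes it to $\ell$. Since $L<\ell<L+1$, we have the following.

- A regular member that is not a precursor joins the giant avalanche.
- A regular precursor has phase $o(1)$ when the giant avalanche starts. While it stays regular, it misses $L$ giant avalanches, leaves them with phases $\psi_1+o(1),\dots,\psi_L+o(1)$, and joins the next.
- An oscillator that is regular in $2L+2$ successive cycles joins one of their giant avalanches. Indeed, $\Psi$ gains $1+o(1)$ in each one that it misses. This can be undone only if its phase passes from near 1 to near 0 between two of them, and it then follows the route of a precursor.

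Up to $o(M)$ oscillators, the stragglers at the start of cycle $k$ are thus the precursors of the previous $L$ cycles. Their number is $u_kM$, with

$$u_k=x_{k-1}+\dots+x_{k-L}+o(1). \tag{10}$$

The error depends only on the window estimates for the last $2L+2$ cycles, so it does not accumulate.

By (8) and (10), we have $u_k\le L$, and all but $o(M)$ stragglers have phase at least $\psi_1/2$. To apply Lemma 2 again, we must exclude large ties. When a giant avalanche starts, the old stragglers and the precursors form a known set of size $O(M)$, which contains all but $o(M)$ of the new stragglers. In a given window of length at least $N/4$, their numbers of hits are independent and take each value with probability $O(m^{-1/2})$. A straggler's final phase is strictly increasing in this number. A Chernoff bound, with a union over the window lengths and the at most $N^2$ possible phases, shows that at most $o(M)$ stragglers share a phase.

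Lemma 2 therefore applies in every cycle, by induction. Put $S_k=x_k+\dots+x_{k-L}$. For any prescribed $\eta>0$, we have for $e^{cM}$ cycles, outside an event of probability $e^{-cM}$,

$$x_k\le1/r+\eta,\qquad S_k\ge g(S_k-x_k)-\eta. \tag{11}$$

It remains to show that (11) excludes extinction when $r\le L$. From here on, $o(1)$ refers to $\eta\to0$. Initially $S_1-x_1=L/r-o(1)>1-1/r$, so $S_1\ge1-\eta$.

Suppose that $S_k\ge1-\eta$. We have

$$S_j-x_j=S_{j-1}-x_{j-1-L}\ge S_{j-1}-1/r-\eta.$$

Since $g$ is continuous and $g(1-1/r)=1$, induction over $j=k+1,\dots,k+L+1$ gives

$$S_j-x_j\ge1-1/r-o(1),\qquad S_j\ge1-o(1). \tag{12}$$

We claim that $S_j\ge1-\eta$ for one of these $j$. If not, (11) forces $S_j-x_j<1-1/r$ for all of them. Then

$$x_{j-1-L}=S_{j-1}-(S_j-x_j)\ge1/r-o(1),$$

so each of $x_{k-L},\dots,x_k$ is at least $1/r-o(1)$. It follows that $S_{k+1}-x_{k+1}\ge L/r-o(1)>1-1/r$, a contradiction.

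The bound $S_k\ge1-\eta$ is thus restored within every $L+1$ cycles, and (12) holds throughout. By (10), for small $\eta$ we obtain $1/3\le u_k\le L$ in all $e^{cM}$ cycles. Each cycle lasts between $1-rZ(1)/m$ and 1, which proves Theorem 3. ∎

---

[1] C. S. Peskin, *Mathematical Aspects of Heart Physiology* (Courant Institute, New York, 1975).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50** (1990) 1645.

[3] A. Mauroy and R. Sepulchre, IEEE Trans. Autom. Control **58** (2013) 1154.

[4] J. A. Carrillo, X. Dou, P. Roux and Z. Zhou, arXiv:2404.13703.

[5] D. Golomb and D. Hansel, Neural Comput. **12** (2000) 1095.

[6] S. Luccioli, S. Olmi, A. Politi and A. Torcini, Phys. Rev. Lett. **109** (2012) 138103.

[7] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz and A. Townsend, Adv. Math. **488** (2026) 110773.

[8] A. Rothkegel and K. Lehnertz, EPL **105** (2014) 30003; arXiv:1403.0102.

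[9] G. Dumont and J. Henry, Bull. Math. Biol. **75** (2013) 629.

[10] G. Dumont and P. Gabriel, arXiv:1710.05596.

[11] R. E. L. DeVille and C. S. Peskin, Bull. Math. Biol. **70** (2008) 1608.

[12] R. E. L. DeVille, C. S. Peskin and J. H. Spencer, Math. Model. Nat. Phenom. **5** (2010) 26.

[13] K. A. Newhall, M. S. Shkarayev, P. R. Kramer, G. Kovačič and D. Cai, Phys. Rev. E **91** (2015) 052806.

[14] G. Scalia-Tomba, Adv. Appl. Probab. **17** (1985) 477.

[15] S. Janson, T. Łuczak, T. Turova and T. Vallier, Ann. Appl. Probab. **22** (2012) 1989.

[16] T. E. Harris, Proc. Cambridge Philos. Soc. **56** (1960) 13.

[17] L. H. Loomis and H. Whitney, Bull. Amer. Math. Soc. **55** (1949) 961.
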